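# A SHORT PATHWISE PROOF OF ALMOST SURE SAFETY FOR ANCHOR GUIDANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ANCHOR planner steers a diffusion model away from obstacles with a closed-form surrogate for Doob's h-function. Its main theorem states that the generated trajectory almost surely avoids a half-space obstacle. The original proof takes about nine pages of quantitative estimates and stochastic calculus. We prove the theorem in under a page. Along a path ending inside the obstacle, the guidance would push in a fixed direction with strength of order $1/t$, and such a path cannot converge because $1/t$ is not integrable. The argument applies to every bounded, continuous, positive data density and every guidance scale $\gamma>0$, including the conjectured case $\gamma=1$. We also show separately that the guided process exists up to time zero, which the original proof assumes.

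## 1 INTRODUCTION

Diffusion planners generate a trajectory by gradually removing noise from it (Song et al., 2021; Janner et al., 2022). Conditioning such a planner on avoiding an obstacle adds the logarithmic gradient of Doob's h-function to its drift, but this function can rarely be computed. ANCHOR (Anonymous, 2026) replaces it with a product of Gaussian tail probabilities evaluated at the denoised waypoints. Theorem 2 of that paper shows that the output is still safe with probability one, for half-space obstacles, tilted Gaussian data and guidance scale $\gamma>1$.

The proof given there compares the guidance with the exact Doob guidance of an auxiliary Gaussian model. It bounds the differences between the two models' posterior moments, using the Gaussian Poincaré and concentration inequalities. It then applies Itô's formula to the reciprocal of the auxiliary h-function, shows that the resulting drift is nonpositive deep inside the obstacle, and concludes by localization and supermartingale convergence. The theorem itself, however, is a qualitative statement about the endpoint of a path. This suggests a question: *can safety be read off from the drift near the endpoint of a single path?*

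It can. We show that time multiplied by the drift converges to $\gamma$ times the vector from the endpoint to the safe set. A convergent path forces this limit to vanish.

This paper contributes three things: i) a proof of the full safety theorem from Tweedie's formulas, dominated convergence and an elementary Gaussian tail bound, with no auxiliary process and no stochastic calculus; ii) weaker hypotheses, since the same proof needs neither $\gamma>1$ nor any Gaussian or block structure in the data; iii) a proof of the existence assumption made in the original argument. The first two are established in Appendix B.1 and do not depend on the third.

## 2 BACKGROUND

**Diffusion models for planning.** A plan consists of $H$ waypoints in $\mathbb R^d$ and is viewed as a vector in $\mathbb R^D$, $D=dH$. Starting from a data density $p_0$, the forward process has the kernel

$$X_t\mid X_0\sim\mathcal N(a_tX_0,\,v_tI),\qquad a_t=e^{-t/2},\quad v_t=1-e^{-t},\quad r_t^2:=v_t/a_t^2=e^t-1. \tag{1}$$

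Both $v_t/t$ and $r_t^2/t$ tend to $1$ as $t\downarrow0$. Let $p_t$ be the density of $X_t$ and let $m_t(x):=\mathbb E[X_0\mid X_t=x]$. Differentiating the Gaussian kernel under the integral sign gives Tweedie's formulas (Efron, 2011): for $t>0$,

$$v_t\nabla\log p_t(x)=a_tm_t(x)-x,\qquad \nabla m_t(x)=\frac{\operatorname{Cov}(X_0\mid X_t=x)}{a_tr_t^2}. \tag{2}$$

**ANCHOR guidance.** The obstacle is $C_0=\{y\in\mathbb R^d:n^\top y<b\}$ with $\|n\|=1$. Let $n_j\in\mathbb R^D$ equal $n$ on the $j$-th waypoint and zero elsewhere, so that $n_1,\dots,n_H$ are orthonormal. The signed distance of waypoint $j$ is $s_j(x):=n_j^\top x-b$, and the safe set is

$$S=(C_0^c)^H=\{x:s_j(x)\ge0\text{ for all }j\}.$$

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Given a starting time $T$ and a cutoff $t_{\max}\in(0,T]$, the guidance of Anonymous (2026, Eq. 18) is

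$$f_t(x):=\mathbf 1_{\{t\le t_{\max}\}}\sum_{j=1}^H\nabla_x\log\Phi\!\left(\frac{s_j(m_t(x))}{r_t}\right). \tag{3}$$

The guided SDE runs from $t=T$ down to $0$. In integral form, for $0<t\le T$,

$$Z_t=Z_T+\int_t^T\beta_u(Z_u)\,du+W_{T-t},\qquad \beta_t(x):=\tfrac12x+\nabla\log p_t(x)+\gamma f_t(x). \tag{4}$$

Here $W$ is a standard Brownian motion and the law of $Z_T$ is arbitrary. The generated plan is $Z_0=\lim_{t\downarrow0}Z_t$.

## 3 METHOD

### 3.1 The singular part of the drift

With $z^-:=\max(-z,0)$, define

$$q(x):=\sum_{j=1}^H s_j(x)^-\,n_j. \tag{5}$$

This is the vector from $x$ to the nearest safe plan. It is 1-Lipschitz in $x$ and vanishes exactly on $S$. The proof rests on one limit: along any path that converges as $t\downarrow0$,

$$t\,\beta_t(Z_t)\longrightarrow\gamma\,q(Z_0). \tag{6}$$

If $q(Z_0)\neq0$, the integral in (4) therefore diverges, although every other term converges. No rate in (6) is needed, which is why dominated convergence can replace the quantitative estimates of the original proof.

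### 3.2 Safety guarantee

**Theorem 1.** *Let $p_0$ be a bounded, continuous and strictly positive density on $\mathbb R^D$, and let $\gamma>0$. Every solution of (4) with continuous paths on $[0,T]$ satisfies*

$$\mathbb P(Z_0\in S)=1.$$

Theorem 2 of Anonymous (2026) is the special case in which $\gamma>1$ and

$$p_0(x)\propto e^{\Xi(x)}\,\mathcal N(x;\mu_0,\Sigma_0),\qquad \Xi\text{ differentiable},\quad\|\nabla\Xi\|\le L,\quad\Sigma_0\succ0, \tag{7}$$

with $\Sigma_0$ block diagonal. Indeed, such a density is continuous and positive, and it is bounded because $\Xi(x)\le\Xi(0)+L\|x\|$.

Path continuity on $[0,T]$ is also assumed in that paper, at the start of the proof of its Theorem 2, in order to define $Z_0$. Theorem 1 alone thus recovers the original result in full. The following complement, proved in Appendix B.2, shows that the assumption always holds in the original setting.

**Proposition 1.** *Let $p_0$ have the form (7) and let $\gamma>0$. For every starting point $Z_T$ and every continuous path $W$ with $W_0=0$, equation (4) has a unique continuous solution on $(0,T]$, and this solution extends continuously to $t=0$.*

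## 4 CONCLUSION AND FUTURE WORK

ANCHOR guidance is safe because an unsafe endpoint would make its drift non-integrable. This holds path by path and for every positive guidance scale, so the conjecture of Anonymous (2026) that $\gamma=1$ suffices is true for half-spaces. The same paper conjectures safety for more general obstacles. We do not settle this for bounded obstacles, where the nearest safe point need not be unique. Like the original theorem, our results concern continuous time and the exact score. The effects of discretization and score error remain to be studied.

## A RELATED WORKS

**Bridges with singular drift.** It is classical that a restoring drift inversely proportional to the remaining time pins the endpoint of a diffusion. The α-Wiener bridge, with drift $-\alpha x/(T-t)$, ends at zero for every $\alpha>0$. Barczy & Kern (2011, Theorem 3.3) extend this to time-dependent $\alpha$ with a positive limit, using the explicit solution and martingale limit theorems. Delyon & Hu (2006) and Schauer et al. (2017) use such drifts to simulate conditioned diffusions. The limit (6) identifies ANCHOR as a one-sided instance of this known mechanism, with $\gamma$ in the role of $\alpha$.

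**Terminal guarantees for guided diffusion.** To our knowledge, the only earlier proof of the theorem studied here is that of Anonymous (2026). We share with it the use of Tweedie's formulas, the expression of the guidance through the inverse Mills ratio, and the plan of deriving a contradiction from an unsafe endpoint.

Other forms of guidance have related guarantees. Wu et al. (2022) give Lyapunov conditions under which a drift enforces a terminal constraint. Qiu et al. (2026) build on these for a penalty on the noisy state with weight at least $\kappa/t$. They assume an expected Polyak–Łojasiewicz inequality, bounded derivatives of the penalty and a moment bound on the remaining drift. Cao et al. (2026) prove that exact classifier guidance with $\gamma\ge1$ approaches the target support, for mixtures on disjoint compact convex sets. Their analysis of the ODE sampler is also pathwise and uses a differential inequality for the distance. Guo et al. (2026) treat exact and learned h-functions. None of these results is used below.

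## B THEORY

### B.1 Proof of almost sure safety

We need two elementary facts, one about the posterior mean and one about $\Phi$.

**Lemma 1** (Posterior at small noise)**.** *Let $p_0$ be bounded, continuous and strictly positive. If $x_t\to x$ as $t\downarrow0$, then $m_t(x_t)\to x$ and $\nabla m_t(x_t)\to I$.*

*Proof.* Given $X_t=x_t$, write $X_0=x_t/a_t+r_t\xi$. By Bayes' rule and (1), the conditional density of $\xi$ is proportional to

$$p_0(x_t/a_t+r_t\xi)\,e^{-\|\xi\|^2/2}.$$

The first factor is bounded and tends pointwise to the constant $p_0(x)>0$. Dominated convergence, applied to the integrals against $1$, $\xi$ and $\xi\xi^\top$, gives $\mathbb E\xi\to0$ and $\operatorname{Cov}\xi\to I$. Hence $m_t(x_t)=x_t/a_t+r_t\mathbb E\xi\to x$ and, by (2), $\nabla m_t(x_t)=a_t^{-1}\operatorname{Cov}\xi\to I$. □

The second fact is a form of the classical Mills ratio bound (Gordon, 1941).

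**Lemma 2** (Gaussian tail)**.** *Let $R:=(\log\Phi)'=\varphi/\Phi$. Then $R(z)-z^-$ is bounded on $\mathbb R$.*

*Proof.* For $z\ge-1$ we have $0\le R(z)\le\varphi(0)/\Phi(-1)$ and $0\le z^-\le1$. For $z=-u$ with $u>1$, the quantity

$$\frac{\varphi(u)}u=\int_u^\infty(1+y^{-2})\,\varphi(y)\,dy$$

lies between $\Phi(-u)$ and $(1+u^{-2})\Phi(-u)$. Thus $u\le R(-u)\le u+1/u$. □

*Proof of Theorem 1.*

**Step 1: form of the guidance.** For $t\le t_{\max}$, the chain rule and Lemma 2 give

$$r_t^2f_t(x)=\nabla m_t(x)^\top\sum_{j=1}^H r_t\,R\!\left(\frac{s_j(m_t(x))}{r_t}\right)n_j=\nabla m_t(x)^\top\big[\,q(m_t(x))+O(r_t)\,\big], \tag{8}$$

where the $O(r_t)$ term is uniform in $x$.

**Step 2: limit along a path.** Fix an outcome for which $Z$ and $W$ are continuous on $[0,T]$ and (4) holds. Almost every outcome has these properties. Lemma 1 with $x_t=Z_t$, inserted in (8) and (2), yields

$$r_t^2f_t(Z_t)\to q(Z_0),\qquad v_t\nabla\log p_t(Z_t)=a_tm_t(Z_t)-Z_t\to0.$$

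Since $r_t^2/t\to1$, $v_t/t\to1$ and $tZ_t\to0$, we obtain $t\beta_t(Z_t)\to\gamma q(Z_0)$, which is (6).

**Step 3: conclusion.** Suppose that $Z_0\notin S$, so that $q_0:=q(Z_0)\ne0$. By Step 2, $\langle q_0,\beta_u(Z_u)\rangle\ge\gamma\|q_0\|^2/(2u)$ for all sufficiently small $u$. Then (4) gives

$$\langle q_0,\;Z_t-Z_T-W_{T-t}\rangle=\int_t^T\langle q_0,\beta_u(Z_u)\rangle\,du\longrightarrow+\infty\qquad(t\downarrow0).$$

The left side is continuous on $[0,T]$ and hence bounded, a contradiction. Therefore $Z_0\in S$. □

**Remark** (What the proof uses). The Jacobian in (8) enters only through its limit $I$. Theorem 1 therefore also holds when this Jacobian is replaced by $I/a_t$, which is the stopped-model gradient used in several experiments of Anonymous (2026). The noise enters only through the continuity of its paths.

### B.2 Existence of the endpoint

This subsection proves Proposition 1 and is not needed for Theorem 1. We first make Lemma 1 quantitative for the densities (7). This splits the drift into a multiple of $q$, which points toward $S$, and a remainder that is integrable in time.

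All $O(\cdot)$ bounds below are uniform over $t\in(0,T]$ and $x\in\mathbb R^D$, and matrix norms are operator norms. On this range, $v_t$ and $r_t^2$ are bounded above and below by positive multiples of $t$, and $a_t^{\pm1}=1+O(t)$.

Estimates like the next one appear in Anonymous (2026, Lemma 2), where the mean is also treated by integration by parts. For the upper bound on the covariance, compare Brigati & Pedrotti (2024, Theorem 1.3). We give a direct proof.

**Lemma 3.** *Under (7), $m_t(x)=x+O\big(t(1+\|x\|)\big)$ and $\nabla m_t(x)=I+O(\sqrt t)$.*

*Proof.* Let $\pi$ be the density of $X_0$ given $X_t=x$, and let $X\sim\pi$ have mean $m$ and covariance $V$. Put $A:=I+r_t^2\Sigma_0^{-1}$ and $G:=\nabla\Xi+\Sigma_0^{-1}\mu_0$. Then $K:=\sup\|G\|$ is finite, $\|A^{-1}\|\le1$, and $A^{-1}=I+O(t)$. By Bayes' rule,

$$r_t^2\,\nabla\log\pi(y)=x/a_t+r_t^2G(y)-Ay.$$

The density $\pi$ is locally Lipschitz, and both $\pi$ and $\nabla\pi$ have Gaussian decay. Integration by parts therefore gives $\mathbb E[\nabla\log\pi(X)]=0$ and $\mathbb E[\nabla\log\pi(X)(X-m)^\top]=-I$. These identities read

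$$Am=x/a_t+r_t^2\,\mathbb E\,G(X),\qquad AV=r_t^2\Big(I+\mathbb E\big[G(X)(X-m)^\top\big]\Big). \tag{9}$$

The first proves the claim about $m_t$. In the second, the expectation has norm at most $K\|V\|^{1/2}$ by Cauchy–Schwarz. So $\|V\|\le r_t^2(1+K\|V\|^{1/2})$, which implies $\|V\|^{1/2}\le r_t+Kr_t^2=O(\sqrt t)$. Substituting this back into (9) gives $V/r_t^2=I+O(\sqrt t)$, and (2) completes the proof. □

*Proof of Proposition 1.*

**Step 1: splitting the drift.** By Lemma 3 and (2), $\nabla\log p_t(x)=O(1+\|x\|)$. Since $q$ is Lipschitz, Lemma 3 and (8) give $r_t^2f_t(x)=q(x)+O\big(\sqrt t\,(1+\|x\|)\big)$ for $t\le t_{\max}$. With $\lambda_t:=\gamma r_t^{-2}\mathbf 1_{\{t\le t_{\max}\}}\ge0$, it follows that

$$\beta_t(x)=\lambda_t\,q(x)+e_t(x),\qquad\|e_t(x)\|\le\frac{C(1+\|x\|)}{\sqrt t}, \tag{10}$$

for some constant $C$.

Equation (4) is an ordinary differential equation for $Z_t-W_{T-t}$. Apart from the switch at $t_{\max}$, the drift $\beta$ is smooth for $t>0$. By (10), it grows at most linearly in $x$, uniformly on each interval $[\varepsilon,T]$. The Picard–Lindelöf theorem, applied on each side of $t_{\max}$, gives a unique solution on $(0,T]$.

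**Step 2: the path is bounded.** We use the monotonicity inequality familiar from penalization of reflected diffusions (Menaldi, 1983): for every $x\in\mathbb R^D$ and $y\in S$,

$$\langle x-y,q(x)\rangle=\sum_{j=1}^H s_j(x)^-\big(s_j(x)-s_j(y)\big)\le0. \tag{11}$$

The fixed path $W$ is bounded on $[0,T]$, so we can choose $\rho$ large enough that $Y_t:=W_{T-t}+\rho\sum_jn_j$ lies in $S$ for all $t\in[0,T]$. The difference $U_t:=Z_t-Y_t$ satisfies $-\dot U_t=\beta_t(Z_t)$ for $t\ne t_{\max}$. By (10), (11) and the boundedness of $Y$,

$$-\frac{d}{dt}\log\big(1+\|U_t\|^2\big)\le\frac{2\langle U_t,e_t(Z_t)\rangle}{1+\|U_t\|^2}\le\frac{C'}{\sqrt t},$$

where $C'$ may depend on the path $W$. Integrating over $[t,T]$ shows that $U$, and hence $Z$, is bounded on $(0,T]$.

**Step 3: the path converges.** By Step 2 and (10), $\int_0^T\|e_u(Z_u)\|\,du<\infty$. Rewrite (4) as

$$Z_t=\left[Z_T+W_{T-t}+\int_t^Te_u(Z_u)\,du\right]+\sum_{j=1}^H n_j\int_t^T\lambda_u\,s_j(Z_u)^-\,du.$$

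The bracket converges as $t\downarrow0$. Since $Z$ is bounded and the $n_j$ are orthonormal, each integral in the last sum is bounded. Each is also monotone in $t$, so it converges. Hence $\lim_{t\downarrow0}Z_t$ exists. □
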